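# ROLE SWITCHING WITH EXPONENTIAL BANDITS: A CUBE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how complicated equilibrium behavior must be in the exponential bandit game of Keller, Rady and Cripps (2005) with $N$ identical players. Consider the Markov perfect equilibria in which each player uses one arm at a time and changes arms at finitely many beliefs. It is known that not all players can then use cut-off strategies. We show that at most 29 can, whatever the parameters, and that for given parameters none can once $N$ is large. For given parameters and large $N$, moreover, every such equilibrium has at least of order $N^{1/3}$ players who each change arms at least of order $N^{1/3}$ times. A matching construction shows that the least possible number of changes is $\Theta(N^{1/3})$ for the busiest player and $3N+\Theta(N^{2/3})$ in total. We also determine how these orders depend on the discount rate. When players may divide their resource between the arms, the symmetric equilibrium is the only Markov perfect equilibrium in nondecreasing, piecewise Lipschitz strategies.

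**Keywords:** Strategic Experimentation, Cut-off Strategies, Turn-Taking, Strategic Complexity.

## 1 Introduction

This article studies how often players have to change their actions in a game of strategic experimentation. The game is that of Keller, Rady and Cripps (2005), henceforth KRC. Each of $N$ identical players chooses between a safe arm and a risky arm whose unknown quality is common to all. A single success proves the risky arm good, and everything is publicly observed. Until a success occurs, the players grow steadily more pessimistic.

Think of laboratories that can pursue either routine work or an untested method. A laboratory on its own would try the method for a while and then abandon it for good, following a cut-off strategy. KRC discovered that there is no Markov perfect equilibrium in which all laboratories behave like this. If each does one thing at a time, somebody must abandon the method and return to it later, although the only news in between has been bad.

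With two players the departure from cut-off behavior can be slight: one player changes arms once, the other three times. One might hope that a few changes per player suffice in a group of any size. We show that they do not, and we find the rate at which the necessary number grows.

Call an equilibrium *simple* if each player uses one arm at a time and has finitely many switch-points. Let $\mu$ be the ratio of the discount rate to the arrival rate of successes, and put

$$\ell=(1+\mu)\ln(1+1/\mu)>1,\qquad \nu=(N/\ell)^{1/3}. \tag{1}$$

Our main result is that the least possible number of switch-points of the busiest player, over all simple equilibria, lies within absolute constant factors of $1+\nu$. For large $\nu$, the least possible total is $3N+\Theta(\nu^2)$. We also show that no simple equilibrium has more than 29 cut-off players, and that it has none if $N/\ell$ is large.

The reason lies in a conflict between two requirements. Whenever the number of experimenters changes, those at work must be the players with the highest continuation values, that is, those with the least work still ahead of them. A player can therefore stay at work through many such changes only if her continuation value is well separated from those of the players left idle. But identical players can be separated only by giving them different amounts of work, and the total amount of costly work is bounded independently of $N$. A large group cannot be spread out far enough, so the team of experimenters must be replaced again and again. Nor can the replacements be drawn from an ever wider circle, because that creates a still larger group of nearly tied players. At some stage a small set of players has to absorb the turnover.

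KRC prove the impossibility of cut-off equilibria, characterize the simple equilibria for two players, and outline a construction for $N$ players. Keller and Rady (2010) extend the impossibility to inconclusive news. These results force a single reversal of behavior by a single player. We know of no earlier lower bound that grows with $N$. Cut-off equilibria reappear in two-player games with negatively correlated arms (Klein and Rady, 2011) or sufficiently unequal abilities (Das, Klein and Schmid, 2020). The latter paper also shows that its game always has an equilibrium in which one player uses a cut-off strategy. We find that this property fails for large groups of identical players.

The dependence of best responses on continuation values goes back to Bolton and Harris (1999). Hörner, Klein and Rady (2022) drop the Markov restriction and show that, with frequent actions, the best equilibrium payoffs are those of a common cut-off rule. In the laboratory, however, Hoelzemann and Klein (2021) observe non-cut-off behavior and turn-taking reminiscent of simple equilibria. Our construction borrows from KRC the use of turn-taking to equalize payoffs, which we implement by a version of the wrap-around rule of McNaughton (1959).

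Section 2 describes the game. Section 3 expresses the equilibrium conditions in terms of workloads. Section 4 proves the lower bounds, and Section 5 gives the matching construction. Section 6 treats monotone strategies that may divide the resource, and Section 7 concludes. Two computations are in the Appendix.

## 2 The Game

Time is continuous and is discounted at rate $r>0$. Each of $N\ge2$ players allocates a fraction $k_n\in[0,1]$ of a unit resource to the risky arm $R$ and the rest to the safe arm $S$. The safe arm pays the flow $s$ per unit. A good risky arm yields successes at rate $\lambda k_n$, with expected flow payoff $g$ per unit, where $g>s>0$. A bad one yields nothing.

Let $p$ be the common probability that the risky arm is good. Let $K=\sum_nk_n$ be the *intensity* of experimentation, and $K_{\neg n}=K-k_n$. In the absence of a success, $\dot p=-K\lambda p(1-p)$. Write

$$\mu=\frac r\lambda,\qquad c(p)=s-gp,\qquad p^m=\frac sg,\qquad p_1^*=\frac{\mu s}{(\mu+1)(g-s)+\mu s}.$$

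Here $p^m$ is the myopic cut-off and $p_1^*$ is the single-agent cut-off.

A strategy is a left-continuous function $k_n:[0,1]\to[0,1]$ with finitely many Lipschitz pieces, $k_n(0)=0$ and $k_n(1)=1$. *Equilibrium* means Markov perfect equilibrium in such strategies. A strategy is *simple* if it takes only the values 0 and 1. It then prescribes $R$ on finitely many maximal intervals, open below and closed above, which we call *spells*. A strategy with $q$ spells has $2q-1$ switch-points, and a *cut-off strategy* has one spell.

We study two quantities. The first, $\sigma_{\max}(N,\mu)$, is the minimum over simple equilibria of the largest number of switch-points of any player. The second, $\sigma_{\rm tot}(N,\mu)$, is the minimum of the number of switch-points summed over players. Admitting KRC's equilibria with infinitely many switches would affect neither minimum.

We use the following facts from Section 4 of KRC. Player $n$'s payoff $u_n$, in per-period units, equals $s$ where $K=0$. Where $K>0$ it is continuous and satisfies

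$$u_n=s+Kb_n-k_nc,\qquad b_n=\frac p\mu\,\bigl[g-u_n-(1-p)u_n'\bigr], \tag{2}$$

with derivatives taken from the left. A best response maximizes $k_n(b_n-c)$ at each belief. In equilibrium, therefore,

$$k_n>0\ \Rightarrow\ u_n\ge s+K_{\neg n}c,\qquad k_n<1\ \Rightarrow\ u_n\le s+K_{\neg n}c. \tag{3}$$

Equilibrium payoffs are at least the single-agent value, which is at least $\max\{s,gp\}$ and exceeds $s$ above $p_1^*$.

In a simple equilibrium, $K=0$ exactly on $[0,p_1^*]$ (KRC, Section 6.1). Indeed, the payoff bound gives $K>0$ above $p_1^*$. If the lowest spell began below $p_1^*$, its player would have $(1-p)u_n'\le g-s-\mu c/p<0$ just above its lower end, and her payoff would fall below $s$.

Conversely, a simple profile that satisfies (3) and has $K=0$ exactly on $[0,p_1^*]$ is an equilibrium. This is because $b_n\le c$ on that interval, while $u_n-s-K_{\neg n}c=K(b_n-c)$ above it.

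## 3 Loads and Thresholds

We follow play from low to high beliefs, that is, backwards in time. Define

$$x=1-\frac{(1+\mu)c(p)}{s(1-p)},\qquad U_n=\frac{(1+\mu)(u_n-gp)}{s(1-p)},\qquad \rho(x)=\frac{\mu}{\mu+x},\qquad \gamma=\frac{\mu}{1+\mu}.$$

The variable $x$ increases with $p$, equals 0 at $p_1^*$ and equals 1 at $p^m$. We have $\gamma\le\rho\le\min\{1,\gamma/x\}$ on $(0,1]$, and $\int_0^1\rho\,dx=\gamma\ell$.

Take any simple profile with $K\ge1$ exactly for $x>0$. Since $p(1-p)\,dx/dp=\mu+x$, equation (2) becomes

$$U_n'=-\frac\rho K\,\bigl[U_n-(1-k_n)(1-x)\bigr],\qquad U_n(0)=1. \tag{4}$$

Put

$$A(x)=\exp\int_0^x\frac\rho K\,dy,\qquad B(x)=(1-x)A(x),\qquad \tau(x)=\int_0^x(1-y)A'(y)\,dy,\qquad d_n(x)=\int_0^xk_n\,d\tau .$$

We regard $\tau$ as a clock and call $d_n$ the *load* of player $n$. It measures the costly work that lies ahead of her. By (4),

$$X_n:=AU_n=1+\tau-d_n .$$

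By (3), the profile is an equilibrium if and only if, for all $x>0$,

$$X_n\ge KB\ \text{ when }k_n=1,\qquad X_n\le(K+1)B\ \text{ when }k_n=0. \tag{5}$$

On $[0,1]$ each $X_n$ is nondecreasing, and $B$ decreases strictly from 1 to 0. Since $A'\le A\le e^x$ and $\int_0^1(1-y)e^y\,dy<1$, we have there

$$1\le X_n\le1+\tau\le A\le e,\qquad X_n<2. \tag{6}$$

Finally, $B'=\tau'-A$ and $\tau'=(1-x)\rho A/K$ give, on $(0,1)$,

$$-\frac{dB}{d\tau}=\frac{K}{(1-x)\rho}-1\ \ge\ \frac{K-1}{(1-x)\rho}\ \ge\ K-1. \tag{7}$$

**Lemma 3.1** *In a simple equilibrium there are thresholds $0=x_1<\dots<x_N<1$ such that $K=j$ on $(x_j,x_{j+1}]$ and $K=N$ above $x_N$. Let $E_j$ be the set of the $j$ players who use $R$ immediately above $x_j$, and let $h_j=1+\tau(x_j)-jB(x_j)$. Then:*

*(a) $d_n(x_j)\le h_j$ for $n\in E_j$;*

*(b) $d_n(x_j)\ge h_j$ whenever $k_n(x_j)=0$;*

*(c) $h_j$ is the $j$th smallest load at $x_j$, and $0=h_1\le h_2\le\dots\le h_N$.*

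PROOF: Suppose the intensity is $K$ at some $x\in[0,1)$ and $K'$ immediately above it.

If $K'>K$, some player changes from $S$ to $R$. By (5), or by $X_n(0)=B(0)$ if $x=0$, she has $K'B\le X_n\le(K+1)B$ at $x$. Hence $K'=K+1$.

If $K'<K$, some player changes from $R$ to $S$. Just below $x$ her $X_n$ is constant and at least $KB$, which is strictly decreasing. So $X_n(x)>KB(x)\ge(K'+1)B(x)$, and (5) fails just above $x$.

Nobody uses $S$ at $x\le1$ with $NB(x)<1$, nor at $x>1$, where $X_n\ge0>B$. This gives the thresholds.

Statements (a) and (b) are (5) on the two sides of $x_j$. They show that $j$ loads are at most $h_j$ and $N-j+1$ loads are at least $h_j$. As loads are nondecreasing on $[0,1]$, (c) follows. *Q.E.D.*

We call $(x_j,x_{j+1}]$ *phase $j$*. Its length on the clock, and the total load assigned between $x_j$ and the myopic cut-off, are

$$\delta_j=\tau(x_{j+1})-\tau(x_j),\qquad \Lambda_j=\sum_n\bigl[d_n(1)-d_n(x_j)\bigr]=\int_{x_j}^1(1-x)\rho A\,dx .$$

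The thresholds vary across equilibria, but the following estimates hold for all of them.

**Lemma 3.2** *In a simple equilibrium, $1/(ej)\le1-x_j\le1/j$ for all $j$, and*

$$\delta_j\ge\frac{\gamma}{3(j+1)^4}\quad(j<N),\qquad \Lambda_1\le3\gamma\ell,\qquad \Lambda_j\le\frac{3\gamma}{j^2}\quad(j\ge2).$$

PROOF: See the Appendix. *Q.E.D.*

Because so little load is available, a large set of lightly loaded players keeps $h$ low over many phases.

**Lemma 3.3** *In a simple equilibrium, let $j\le L$ and let $P$ be a set of more than $L$ players, each with $d_n(x_j)\le h$. Then*

$$(|P|-L)(h_L-h)\le\Lambda_j .$$

*In particular, $h_L\le6\gamma\ell/N$ for all $L\le N/2$.*

PROOF: By Lemma 3.1(c), at least $|P|-L$ members of $P$ have load at least $h_L$ at $x_L$. Each of them has received at least $h_L-h$ since $x_j$. For the last statement take $j=1$, $h=0$ and all $N$ players. *Q.E.D.*

## 4 Lower Bounds

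### 4.1 Cut-off strategies

A cut-off player has no load at her cut-off and accumulates it at the maximal rate from there on. The first fact keeps $h_j$ at zero up to her cut-off, while the second forces it to rise quickly afterwards. The two are hard to reconcile.

**Proposition 4.1 (Cut-off players)** *For all $N\ge2$ and $\mu>0$, at most 29 players use cut-off strategies in any simple equilibrium. If $N\ge2\cdot10^6\,\ell$, no player does.*

PROOF: We show in the Appendix that if $N\ge30$, every cut-off player has her cut-off strictly below $x_{30}$. All such players therefore use $R$ at $x_{30}$, where the intensity is 29.

Now let $N\ge2\cdot10^6\ell$. A cut-off player would belong to $E_{60}$, so Lemmas 3.1(a) and 3.2 would give

$$h_{60}\ge\sum_{j=30}^{59}\delta_j\ge\frac\gamma9\bigl(31^{-3}-61^{-3}\bigr)>3\cdot10^{-6}\gamma\ge\frac{6\gamma\ell}N .$$

This contradicts Lemma 3.3. *Q.E.D.*

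In particular, $\sigma_{\rm tot}\ge3N-58$ for all parameters.

### 4.2 Frequent switching

Fix a simple equilibrium. For an integer $J$ with $2\le J\le N/2$, put

$$\eta_J=\frac{\gamma}{768J^3},\qquad Z_J=\{n:\ d_n(x_J)<h_{2J}-\eta_J\}.$$

Call $J$ *flat* if $|Z_J|\le J/4$. Flatness means that few players have room to work for long before their load exceeds $h_{2J}$.

An *exit* is a pair $(n,j)$ such that $n\in E_j$ and the spell with which $n$ starts phase $j$ has its upper end in that phase. Distinct exits of one player belong to distinct spells.

**Lemma 4.1** *If $J$ is flat, there are at least $J^2/2$ exits $(n,j)$ with $J\le j<2J$.*

PROOF: Let $F_j$ be the set of $n\in E_j$ for which $(n,j)$ is not an exit. These players use $R$ throughout phase $j$ and belong to $E_{j+1}$. Define

$$G_j=\sum_{n\notin Z_J}\bigl(h_j-d_n(x_j)\bigr)^+ .$$

By Lemma 3.1(b), only the $j$ players who use $R$ at $x_{j+1}$ can contribute to $G_{j+1}$. The term of each exceeds her term in $G_j$ by at most $h_{j+1}-h_j$. For $n\in F_j$, Lemma 3.1(a) gives the stronger bound

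$$\bigl(h_{j+1}-d_n(x_{j+1})\bigr)^+=h_{j+1}-d_n(x_j)-\delta_j\le\bigl(h_j-d_n(x_j)\bigr)^++(h_{j+1}-h_j)-\delta_j .$$

Hence

$$G_{j+1}+|F_j\setminus Z_J|\,\delta_j\le G_j+j\,(h_{j+1}-h_j). \tag{8}$$

Fewer than $J$ players contribute to $G_J$, each at most $\eta_J$, so $G_J\le J\eta_J$. Some member of $E_J$ lies outside $Z_J$, so $h_{2J}-h_J\le\eta_J$. Also $\delta_j\ge\gamma/(48J^4)$ for $j<2J$. Summing (8) gives

$$\sum_{j=J}^{2J-1}|F_j\setminus Z_J|\le3J\eta_J\cdot\frac{48J^4}\gamma=\frac{3J^2}{16}.$$

Over the same range of $j$ we have $\sum|F_j\cap Z_J|\le J^2/4$ and $\sum|E_j|\ge J^2$. The claim follows. *Q.E.D.*

The lemma alone does not bound any individual's switches, since the exits might be spread over very many players. The next proof shows that spreading them reproduces the problem at a larger scale.

**Proposition 4.2 (Frequent switching)** *Let $\nu\ge34$ and $Q=3\cdot10^5$. For every simple equilibrium there is an integer $J\ge\lfloor\nu/17\rfloor$ such that at least $J/4$ players have at least $J/(4Q)$ spells each.*

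PROOF: Let $J_0=\lfloor\nu/17\rfloor$, so that $2\le J_0\le N/4$. By Lemma 3.3, $h_{2J_0}\le6\gamma/\nu^3\le\eta_{J_0}$. Thus $Z_{J_0}$ is empty and $J_0$ is flat. Let $J\ge J_0$ be the largest flat integer, and put

$$P=E_J\cup\dots\cup E_{2J-1}.$$

*Case 1: $|P|<QJ$.* The exits counted in Lemma 4.1 all belong to members of $P$, and no player has more than $J$ of them. Players with fewer than $J/(4Q)$ account for at most $J^2/4$ exits. The other members of $P$ account for at least $J^2/4$, so there are at least $J/4$ of them.

*Case 2: $|P|\ge QJ$.* By Lemma 3.1, each $n\in P$ has $d_n(x_J)\le h_{2J}$. Lemma 3.3 with $L=8J$ yields

$$h_{8J}-h_{2J}\le\frac{3\gamma/J^2}{QJ/2}=\frac{\gamma}{50000\,J^3}\le\eta_{4J}.$$

We have $4J\le N/2$, and $4J$ is not flat. So $|Z_{4J}|>J$, and at least $3J/4$ players lie in $Z_{4J}\setminus Z_J$. Any such player satisfies

$$h_{2J}-\eta_J\le d_n(x_J)\le d_n(x_{4J})<h_{8J}-\eta_{4J}\le h_{2J}. \tag{9}$$

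Consider the $2J$ phases $j=2J,\dots,4J-1$. By (9), $d_n(x_{j+1})<h_{j+1}$, so Lemma 3.1(b) shows that she uses $R$ at the upper end of each.

Each of these phases has $\delta_j\ge\gamma/(768J^4)=\eta_J/J$. By (9) again, she uses $R$ throughout fewer than $J$ of them. Each remaining phase contains the lower end of one of her spells, so she has more than $J$ spells. *Q.E.D.*

These switches occur on the path of play. Starting from a prior above $p^m$, the belief passes through every switch-point in finite time unless a success intervenes.

## 5 Equilibria with Few Switches

We now construct equilibria that match these bounds. A small *core* of players has the highest payoffs and supplies the experimenters at the start of each low-numbered phase other than the first. The remaining players, the *reserves*, take over as soon as (5) permits. Phase 1 is used to space out the reserves' loads, so that at higher beliefs they can join one by one and never leave.

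**Proposition 5.1 (Construction)** *Let $M=1+\lceil3\nu\rceil$.*

*(i) If $N\ge M(M+1)/2$, there is a simple equilibrium in which $M$ players have at most $2M-3$ spells, fewer than $M^2/2$ others have three, and all the rest have at most two.*

*(ii) For every $N\ge2$ there is a simple equilibrium in which each player has at most $2N-1$ spells.*

PROOF: The functions $A$, $B$ and $\tau$ on $[0,x]$ depend only on the intensity on that interval. We may therefore fix the phases successively and assign players to them afterwards.

We say that $M$ players *share* an interval at intensity $j<M$ if it is cut into $M$ slots of equal clock length and the $i$th player uses $R$ in slots $i,\dots,i+j-1$ modulo $M$. Each then bears the fraction $j/M$ of its length, in at most two spells.

We first prove (i). The core consists of players $1,\dots,M$.

*Step 1: Phases 1 to $M-1$.* The core uses $S$ in phase 1, which ends at the point $x_2$ where $1+\tau=2B$. By (6), $x_2\ge1/2$. As $\rho$ is decreasing,

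$$\delta_1\ge\int_0^{1/2}(1-x)\rho\,dx\ge\frac{\gamma\ell}4 .$$

Put $\alpha=\delta_1/(N-M)$ and $\Delta_j=6\gamma/j^4$. Then

$$\sum_{j\ge M}\Delta_j\le\frac{2\gamma}{(M-1)^3}\le\frac{2\gamma\ell}{27N}\le\frac\alpha3 . \tag{10}$$

For $2\le j<M$ let $\varepsilon_j=4\alpha/(3j(j-1))$. Given $x_j$, continue with intensity $j$ and write $t=\tau(x)-\tau(x_j)$. Let $x_{j+1}$ solve

$$jB(x_j)+t-\frac jM\min\{t,\varepsilon_j\}=(j+1)B(x). \tag{11}$$

The left side is positive and increasing. The right side starts above it and falls to zero at $x=1$. So there is exactly one solution in $(x_j,1)$.

The core shares the first $\min\{\varepsilon_j,\delta_j\}$ clock units of phase $j$ and uses $S$ in the remainder. By (11) and induction, every core player has $X_n(x_j)=jB(x_j)$ for $j\le M$. Their common load at $x_M$, denoted $D_M$, satisfies

$$D_M\le\sum_{j=2}^{M-1}\frac jM\,\varepsilon_j=\frac{4\alpha}{3M}\sum_{i=1}^{M-2}\frac1i\le\frac{2\alpha}3 . \tag{12}$$

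*Step 2: The reserves.* For $2\le j<M$, let $j$ reserves use $R$ throughout the remainder of phase $j$, if there is one. Use different reserves for different phases. This requires fewer than $M(M-1)/2\le N-M$ players. Let $\beta_n\ge0$ be the load that reserve $n$ receives in this way, and number the reserves so that $\beta_{M+1}\le\dots\le\beta_N$.

Choose numbers $a_{M+1},\dots,a_N$ with mean $\alpha$ and $a_{n+1}-a_n=\Delta_n$. By (10),

$$\frac{2\alpha}3+\Delta_M\le a_n\le\frac{4\alpha}3 . \tag{13}$$

They sum to $\delta_1$, so we can divide phase 1 into intervals of clock lengths $a_n$ and let reserve $n$ use $R$ on the corresponding one. Her load at $x_M$ is $D_n=a_n+\beta_n$. By (12), (13) and the numbering,

$$D_{n+1}-D_n\ge\Delta_n\qquad(M\le n<N). \tag{14}$$

*Step 3: Incentives up to $x_M$.* In phase 1 we have $B\le1\le X_n\le1+\tau\le2B$, so (5) holds.

Consider phase $j$ with $2\le j<M$. By (12) and (13), the core has the smallest load at $x_{j+1}$. Hence every player satisfies, throughout the phase,

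$$X_n(x)\le X_n(x_{j+1})\le(j+1)B(x_{j+1})\le(j+1)B(x).$$

Core players also satisfy $X_n(x)\ge jB(x_j)\ge jB(x)$.

A reserve used in this phase has load $a_n$ at $x_j$, so $X_n\ge jB(x_j)-4\alpha/3$. By (7), $jB$ has fallen by at least $j(j-1)\varepsilon_j=4\alpha/3$ when she starts. Thus $X_n\ge jB$ while she uses $R$, and (5) holds for everyone.

*Step 4: Above $x_M$.* Suppose that for some $j$ with $M\le j<N$ the following holds at $x_j$: each player $n\ge j$ has load $D_n$, and $X_n\ge X_j=jB$ for all $n\le j$. This is true for $j=M$.

Let players $1,\dots,j$ use $R$ up to the point $x_{j+1}\in(x_j,1)$ where $X_{j+1}=(j+1)B$. Player $j+1$ has the largest $X_n$ among those using $S$, so (5) holds in this phase. To continue the induction we need only show that $X_{j+1}(x_{j+1})\le X_j(x_j)$.

Suppose not. Then $\delta_j>\Delta_j$ by (14). Also $(j+1)B(x_{j+1})>jB(x_j)$, so (6) gives

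$$B(x_j)-B(x_{j+1})<\frac{B(x_j)}{j+1}<\frac2{j(j+1)} .$$

On the other hand, (6) implies $1-x_j\le1/j$, whence $(1-x)\rho\le2\gamma/j$ in this phase. By (7), and since $j\ge2$,

$$B(x_j)-B(x_{j+1})\ge\Delta_j\,\frac{j(j-1)}{2\gamma}=\frac{3(j-1)}{j^3}\ge\frac2{j(j+1)},$$

a contradiction.

The induction therefore reaches $x_N$, where all $X_n\ge NB$. Above $x_N$ everybody uses $R$, and (5) holds because $B(x)\le B(x_N)$.

A core player has at most two spells in each of phases $2,\dots,M-1$, and one final spell. A reserve has one spell in phase 1, at most one in phases $2,\dots,M-1$, and one final spell. This proves (i).

For (ii), let all $N$ players share the whole of each phase $j=1,\dots,N-1$. Define the thresholds by (11), with $N$ in place of $M$ and $\varepsilon_j=\infty$. Then $X_n(x_j)=jB(x_j)$ for all $n$ and $j$, and (5) follows from the monotonicity of $X_n$ and $B$. *Q.E.D.*

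If $3\le N\le\ell/27$, then $M=2$ and both core players use cut-off strategies. So the threshold $2\cdot10^6\ell$ in Proposition 4.1 has the right order. As players become patient, the largest group that can contain a cut-off player grows like $\ln(1/\mu)$.

We can now state the main result.

**Proposition 5.2 (Cube-root law)** *There is an absolute constant $C$ such that, for all $N\ge2$ and $\mu>0$, with $\nu$ as in (1),*

$$\frac{1+\nu}{C}\le\sigma_{\max}(N,\mu)\le C(1+\nu).$$

*Whenever $\nu\ge C$, moreover,*

$$3N+\frac{\nu^2}{C}\le\sigma_{\rm tot}(N,\mu)\le3N+C\nu^2 .$$

PROOF: We have $M<2+3\nu\le2+3N^{1/3}$, so the hypothesis of Proposition 5.1(i) holds for all $N\ge216$. For such $N$,

$$\sigma_{\max}\le\max\{4M-7,5\}\le12\nu+5,\qquad \sigma_{\rm tot}\le3N+5M^2 .$$

For $N<216$, part (ii) bounds $\sigma_{\max}$ by an absolute constant.

The lower bound on $\sigma_{\max}$ follows from Proposition 4.2 when $\nu\ge34$, and from $\sigma_{\max}\ge1$ otherwise. For large $\nu$, every player has at least two spells by Proposition 4.1. With $J$ as in Proposition 4.2, the total number of switch-points is then at least

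$$3N+\frac J2\Bigl(\frac J{4Q}-2\Bigr).$$

Since $J\ge\lfloor\nu/17\rfloor$, this gives the remaining bound for a suitable $C$. *Q.E.D.*

The same equilibrium attains both orders of magnitude. In a large group almost everybody can get by with three switches, but a minority of at least order $N^{1/3}$ must change arms at least of order $N^{1/3}$ times.

## 6 Monotone Equilibria

Reversals can be avoided if players divide their resource. Proposition 5.1 of KRC states that the game has exactly one symmetric equilibrium, and in it the allocation to $R$ is nondecreasing in the belief. We show that no other equilibrium has this property. In this section we return to the variable $p$.

**Proposition 6.1 (Monotonicity forces symmetry)** *For all $N\ge2$, the symmetric equilibrium is the only equilibrium in which every player's strategy is nondecreasing.*

PROOF: Take an equilibrium in nondecreasing strategies and let $q=\sup\{p:K(p)<N\}$. By (3) and the single-agent payoff bound, $q<p^m$, so $c>0$ on $[0,q]$. If $K(q)=0$, the profile is symmetric. Assume therefore that $K(q)>0$.

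Let $p_t$ be the path from $p$ in the absence of a success. The probability of no success by time $t$ is $(1-p)/(1-p_t)$, so

$$\frac{u_i(p)-u_j(p)}{1-p}=\int_0^\infty re^{-rt}\,\bigl[k_j(p_t)-k_i(p_t)\bigr]\frac{c(p_t)}{1-p_t}\,dt . \tag{15}$$

If $u_i(p')>u_j(p')$, then $K(p')>0$, and $p'$ is reached from any higher belief $p\le q$ in finite time. Splitting the integral at that time gives, for $p'<p\le q$,

$$u_i(p')>u_j(p')\ \text{ and }\ k_i\le k_j\text{ on }(p',p)\quad\Longrightarrow\quad u_i(p)>u_j(p). \tag{16}$$

We claim that for $p\le q$, the inequality $u_i(p)>u_j(p)$ implies $k_i(p)\le k_j(p)$. Suppose instead that $k_i(p)>k_j(p)$. By (15) there is $p'<p$ with $k_i(p')<k_j(p')$. Then $0<k_j<1$ on $[p',p]$, so $K_{\neg j}=(u_j-s)/c$ is continuous there. Each of its nondecreasing summands, including $k_i$, is then continuous too.

Choose $p''\in(p',p)$ with $k_j(p)<k_i(p'')<k_i(p)$. Both players divide their resource at $p''$, so (3) gives $u_j-u_i=(k_i-k_j)c>0$ there. Since $k_i>k_j$ on $[p'',p]$, (16) yields $u_j(p)>u_i(p)$. This contradiction proves the claim.

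By the claim, (16) and continuity, a strict inequality between two payoffs at any $p\le q$ persists up to $q$. We show that there is none at $q$.

All players use $R$ above $q$, so all have $u_n(q)\ge s+(N-1)c(q)$. Some player $j$ has $k_j<1$ on $[0,q)$, and for her (3) gives equality. If $u_i(q)>u_j(q)$, the claim gives $k_i\le k_j<1$ just below $q$. Then player $i$ has equality as well, a contradiction.

Hence all payoffs coincide on $[0,q]$, and by (2) so do all strategies. The equilibrium is symmetric, and KRC's uniqueness result applies. *Q.E.D.*

## 7 Concluding Remarks

The single exchange of roles in KRC's simplest two-player equilibrium is the first instance of a requirement that grows without bound. For given parameters, no fixed number of switch-points per player is enough to sustain a simple equilibrium in groups of all sizes.

We have not optimized the constants. Those in the lower bounds are very conservative, so the cube-root law describes orders of magnitude and says little about small groups. In particular, we do not know the largest possible number of cut-off players, which lies between 2 and 29.

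The results concern exact equilibria among identical players, and the payoff differences that force the switches are small when $N$ is large. It would be interesting to know how the cube-root law changes under approximate optimization, or when the players' discount rates or abilities are dispersed.

## Appendix

**Proof of Lemma 3.2**

By Lemma 3.1(c), $jB(x_j)=X_n(x_j)$ for some $n$. So (6) gives $B(x_j)\ge1/j$ and $1/e\le j(1-x_j)\le1$.

In phase $j$ we therefore have $(1-x)\rho\ge\gamma/(e(j+1))$. By the equality in (7),

$$B(x_j)-B(x_{j+1})\le\delta_j\Bigl(\frac{ej(j+1)}\gamma-1\Bigr).$$

The inequality $h_{j+1}\ge h_j$ reads $(j+1)B(x_{j+1})\le jB(x_j)+\delta_j$. Consequently,

$$\frac1j\le B(x_j)\le(j+1)\bigl[B(x_j)-B(x_{j+1})\bigr]+\delta_j\le\frac{ej(j+1)^2}\gamma\,\delta_j ,$$

which implies the bound on $\delta_j$.

Next, $\Lambda_1\le e\int_0^1\rho\,dx=e\gamma\ell$. For $j\ge2$ we have $x_j\ge1/2$, so $\rho\le2\gamma$ on $[x_j,1]$ and $\Lambda_j\le e\gamma(1-x_j)^2\le e\gamma/j^2$. *Q.E.D.*

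**Completion of the proof of Proposition 4.1**

Let player $i$ use a cut-off strategy, and let $m$ be the largest index such that $x_m$ does not exceed her cut-off. We must show that $m\le29$.

She uses $S$ and has zero load at $x_1,\dots,x_m$. By Lemma 3.1, $h_1=\dots=h_m=0$, and for $j\le m$ the members of $E_j$ have zero load at $x_j$. They have positive load at all higher thresholds, so $E_1,\dots,E_m$ are disjoint.

Suppose that $m\ge30$. Put $J=\lceil m/2\rceil\ge15$, $L=2(m+1)$ and $P=E_J\cup\dots\cup E_m$. Then $|P|\ge3m(m+1)/8>L$, and all members of $P$ have zero load at $x_J$. Player $i$ belongs to $E_L$, so $h_L\ge\tau(x_L)-\tau(x_{m+1})$. Lemma 3.3 gives

$$\frac{(m+1)(3m-16)}8\,\bigl[\tau(x_L)-\tau(x_{m+1})\bigr]\le\Lambda_J . \tag{A.1}$$

We estimate both sides. Let $w_j=j(1-x_j)$, which is the $j$th largest of the numbers $U_n(x_j)$. Since $X_n\ge1\ge B$, equation (4) shows that each $U_n$ is nonincreasing on $[0,1]$. Hence $w_j$ is nonincreasing in $j$.

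Write $A_J=A(x_J)$ and $\kappa=e^{1/J^2}$. Above $x_J$ we have $K\ge J$, and $x_J\ge1-1/J$. On $[x_J,1]$, therefore,

$$A_J\le A\le\kappa A_J,\qquad \gamma\le\rho\le\frac{\gamma J}{J-1}.$$

It follows that

$$\Lambda_J\le\frac{\kappa\gamma A_J\,w_J^2}{2J(J-1)} . \tag{A.2}$$

On $(x_{m+1},x_L]$ we have $K(1-x)\le w_{m+1}$, so $\tau'\ge\gamma A_J(1-x)^2/w_{m+1}$. Integrating and using $w_L\le w_{m+1}$, we obtain

$$\tau(x_L)-\tau(x_{m+1})\ge\frac{\gamma A_J}{3w_{m+1}}\left[\frac{w_{m+1}^3}{(m+1)^3}-\frac{w_L^3}{L^3}\right]\ge\frac{7\gamma A_J\,w_{m+1}^2}{24(m+1)^3}. \tag{A.3}$$

Finally, since $h_J=0$, every member of $P$ has $X_n\ge1+\tau(x_J)=A_Jw_J$ on $[x_J,1]$. There are more than $m+1$ such players, so $w_{m+1}\ge w_J/\kappa$.

Insert this, (A.2) and (A.3) into (A.1). Using $2J(J-1)\ge m(m-2)/2$ and $\kappa^3\le e^{1/75}$, we find

$$\frac{7(3m-16)}{192}\le2e^{1/75}\,\frac{(m+1)^2}{m(m-2)} .$$

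At $m=30$ the left side exceeds $2.6$ and the right side is below $2.4$. The left side increases in $m$ and the right side decreases, so the inequality fails for every $m\ge30$. *Q.E.D.*
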